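\documentclass[journal]{IEEEtran}

\usepackage{amsmath, amsthm, amssymb, cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem*{example}{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\myqed}{\hfill $\blacktriangle$}

\begin{document}

\title{An Elementary Proof of the Second-Order Asymptotics of Runlength-Limited Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of
Kova\v{c}evi\'c and Vukobratovi\'c on binary sequences of length $n$ whose
runlengths lie in a prescribed set, finite or infinite.
The theorem states that, when the relative weight and the relative number of
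runs are fixed in the interior of their feasible region, the logarithm of the
number of such sequences is $n\sigma - \log n + \OO(1)$, with an explicit
capacity $\sigma$.
It holds subject to a congruence condition, made explicit here, which is
vacuous for $(d,k)$ constraints and without which there are no sequences to
count.
The original proof relies on multivariate analytic combinatorics.
The present one obtains both the upper and the lower bound from one symmetry
identity and the variance of a sum, and uses no limit theorem, no Fourier or
contour integral, and no Stirling formula.
Sequences in which only the weight or only the number of runs is prescribed
are treated briefly as well.
\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{ecording} and transmission systems often work reliably only
if the runs of identical symbols in the data are neither too short nor too
long.
Sequences obeying such a restriction are called runlength-limited (RLL)
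\cite{immink}, and their number determines the best rate of a code that uses
them.
Kova\v{c}evi\'c \cite{kovacevic} found the exponential growth rate of
constant-weight $(d,k)$-sequences.
Kova\v{c}evi\'c and Vukobratovi\'c \cite[Theorem~1]{kv} then allowed an
arbitrary set of runlengths, prescribed both the weight and the number of runs,
and obtained the growth rate together with the second-order term $-\log n$.
The subject of this paper is a simpler proof of the latter theorem.

The difficulty lies in the second-order term.
In \cite{kv} it is supplied by a general theorem on multivariate generating
functions \cite[Theorem~1.3]{pw}, which rests on the asymptotic evaluation of a
Cauchy integral in several variables and has hypotheses on critical points and
on a Hessian.
A shorter route can be assembled from known results.
One expresses the count through integer compositions, as in
\cite[Eq.~(46)]{kv}, and estimates these either by a saddle-point theorem
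\cite[Theorem~12.2.2]{pwbook} or by a change of measure followed by Gnedenko's
local limit theorem \cite{gk}; see \cite{neuschel} for a use of local limit
theorems in counting compositions.
On that route, too, the work is done by the quoted theorem.
The usual proof of the local limit theorem goes through Fourier inversion, and
the alternative proof in \cite{dm} builds on the central limit theorem and on
the local behavior of the binomial distribution.

We keep the first two steps of this route, namely the passage to compositions
and the change of measure, and dispense with the limit theorem.
The change of measure is Cram\'er's classical device (see \cite{br}), and the
resulting distributions are the maximum-entropy runlength distributions of
\cite{zw} and \cite[Section~II-C]{kv}.
It remains to show that a sum of $m$ independent runlengths takes each possible
value near its mean with probability of order $1/\sqrt{m}$.
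Both bounds turn out to follow from one observation: on an event determined by
the sum, a single summand has the same expectation as the average of all the
summands.
The resulting identity, \eqref{eq:key} below, is known.
It is an instance of the discrete zero-bias identity of Goldstein and Xia
\cite[Section~2]{gx}, which builds on \cite{gr}, and its Bernoulli case
underlies de Moivre's formula for the mean absolute deviation \cite{dz}.
Our contribution is the short derivation of the two-sided estimate from this
identity, of which we know no earlier account.
Unlike the analytic methods, it does not identify the constant in the
$\OO(1)$ term; the theorem makes no claim about this constant.

The whole proof is contained in Section~\ref{sec:rll}, where we also point out
a congruence condition that the statement in \cite{kv} needs for periodic sets
of runlengths.
Section~\ref{sec:applications}, on which the proof does not depend, applies the
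same estimate to related counts.

\subsection*{Notation}

We write $\N = \{1,2,\ldots\}$ and $z^+ = \max\{z,0\}$, and $\ind{A}$ is the
indicator of $A$.
Logarithms are binary.
Runs are always maximal, and the weight of a binary sequence is its number of
ones.
The relation $a_n \asymp b_n$ says that $a_n/b_n$ eventually stays between two
positive constants.
Implied constants may depend on all the fixed parameters, including the bounds
in hypotheses such as $w = \omega n + \OO(1)$.

\section{Asymptotics of Runlength-Limited Sequences}
\label{sec:rll}

Let $L \subseteq \N$ have at least two elements, and put
\begin{equation}
  a = \inf L, \quad
  D = \gcd\{\ell - a : \ell \in L\}, \quad
  v(x) = \sum_{\ell \in L} x^\ell .
\end{equation}
Let $S_L(n,w,r)$ count the binary sequences of length $n$ and weight $w$ that
have $r$ runs, all with lengths in $L$.
Let $C_L(k,m)$ count the tuples in $L^m$ with sum $k$.
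A sequence is specified by its first symbol, the lengths of its $m_0$ runs of
zeros, and the lengths of its $m_1$ runs of ones.
Therefore
\begin{equation}
\label{eq:split}
  S_L(n,w,r) = \sum_{(m_0,m_1)} C_L(n-w,m_0)\, C_L(w,m_1) ,
\end{equation}
where the sum has two terms, one for each first symbol:
$(m_0,m_1) = (\lceil r/2 \rceil, \lfloor r/2 \rfloor)$ and
$(m_0,m_1) = (\lfloor r/2 \rfloor, \lceil r/2 \rceil)$.

Every element of $L$ is congruent to $a$ modulo $D$, so a term of
\eqref{eq:split} vanishes unless
\begin{equation}
\label{eq:cong}
  n - w \equiv a m_0 \quad \text{and} \quad w \equiv a m_1 \pmod{D} .
\end{equation}
Call $(n,w,r)$ \emph{admissible} if at least one of the two pairs satisfies
\eqref{eq:cong}.
For all other triples, $S_L(n,w,r) = 0$.
If $D = 1$, as is the case for every $(d,k)$ constraint, all triples are
admissible.

\subsection{Point Probabilities of a Sum}
\label{sec:local}

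The following lemma is the only estimate we need.

\begin{lemma}
\label{lem:local}
Let $X$ take values in $\{0,1,2,\ldots\}$, with mean $\mu$ and finite variance
$s^2$.
Suppose that its support contains $0$ and has greatest common divisor $1$.
Let $T_m = X_1 + \cdots + X_m$ be a sum of independent copies of $X$, and let
$p_m(k) = \PP(T_m = k)$.
There are constants $c_1, c_2, \epsilon > 0$ such that:
\begin{itemize}
\item[\textnormal{(a)}]
$p_m(k) \leqslant c_1/\sqrt{m}$ for all $m \geqslant 1$ and all $k$;
\item[\textnormal{(b)}]
$p_m(k) \geqslant c_2/\sqrt{m}$ for all large $m$ and all integers $k$ with
$|k - m\mu| \leqslant \epsilon \sqrt{m}$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
For $j \in \Z$ define
\begin{equation*}
  g(j) = \E\big[ (X-\mu) \ind{X > j} \big]
       = \E\big[ (\mu-X) \ind{X \leqslant j} \big] .
\end{equation*}
Then $g(j) \geqslant 0$, by the first expression if $j \geqslant \mu$ and by
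the second otherwise.
Moreover, $g(j) = 0$ for $j < 0$, $g(0) = \mu \PP(X=0) > 0$, and
$\sum_{j \geqslant 0} g(j) = \E[(X-\mu)X] < \infty$.

Put $Z = \frac{T_{m+1}}{m+1} - \mu$ and $\delta = \frac{k}{m+1} - \mu$, where
$k \in \Z$.
Conditioning on $T_m$, and then using the symmetry between
$X_1, \ldots, X_{m+1}$, we get
\begin{align}
\nonumber
  \sum_{j \geqslant 0} g(j)\, p_m(k-j)
   &= \E\big[ (X_{m+1}-\mu) \ind{T_{m+1} > k} \big]  \\
\label{eq:key}
   &= \E\big[ Z\, \ind{Z > \delta} \big] .
\end{align}
Since $z^+ - |\delta| \leqslant z \ind{z > \delta} \leqslant z^+$ for every
real $z$, it follows that
\begin{equation}
\label{eq:sandwich}
  \E[Z^+] - |\delta|
   \,\leqslant\, \sum_{j \geqslant 0} g(j)\, p_m(k-j)
   \,\leqslant\, \E[Z^+] .
\end{equation}

(a) Let $M_m = \max_k p_m(k)$.
Take a maximizing $k$ in \eqref{eq:sandwich} and keep only the term $j = 0$:
\begin{equation}
\label{eq:upper}
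  g(0) M_m \leqslant \E[Z^+] \leqslant \sqrt{\E[Z^2]} = \frac{s}{\sqrt{m+1}} .
\end{equation}

(b) Fix $J$ with $\sum_{j > J} g(j) \leqslant g(0)/2$.
The terms $j > J$ contribute at most $g(0) M_m/2$ to the sum in
\eqref{eq:sandwich}, while $\E[Z^+] \geqslant g(0) M_m$ by \eqref{eq:upper}.
Hence, for every $k$,
\begin{equation}
\label{eq:window}
  \sum_{j=0}^{J} g(j)\, p_m(k-j) \geqslant \frac{g(0)}{2} M_m - |\delta| .
\end{equation}

By B\'ezout's identity, some consecutive integers $u, u+1$ are both sums of
elements of the support.
So are the numbers $Ju + j = (J-j)u + j(u+1)$ for
$0 \leqslant j \leqslant J$, and after padding with zeros all these sums have
the same number $h$ of terms.
Thus there is a constant $c > 0$ with $p_h(Ju+j) \geqslant c\, g(j)$ for
$0 \leqslant j \leqslant J$, and \eqref{eq:window} gives
\begin{align}
\nonumber
  p_{m+h}(k+Ju)
   &\geqslant \sum_{j=0}^{J} p_h(Ju+j)\, p_m(k-j)  \\
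\label{eq:lower}
   &\geqslant c \left( \frac{g(0)}{2} M_m - |\delta| \right) .
\end{align}

By Chebyshev's inequality, the at most $4s\sqrt{m} + 1$ integers within
$2s\sqrt{m}$ of $m\mu$ carry probability at least $3/4$ under $p_m$.
So $M_m \geqslant 1/(6s\sqrt{m})$ for large $m$, that is,
$g(0) M_m/2 \geqslant 3\epsilon/\sqrt{m}$ with $\epsilon = g(0)/(36s)$.
If $|k + Ju - (m+h)\mu| \leqslant \epsilon\sqrt{m+h}$ and $m$ is large, then
$|\delta| \leqslant 2\epsilon/\sqrt{m}$, and \eqref{eq:lower} is at least
$c\epsilon/\sqrt{m}$.
This is (b), with $m+h$ and $k+Ju$ in place of $m$ and $k$.
\end{IEEEproof}

\subsection{Asymptotic Rates of RLL Sequences}
\label{sec:rates}

We can now prove \cite[Theorem~1]{kv}.
When $\sup L = \infty$, fractions involving $\sup L$ are read as their limits.

\begin{theorem}
\label{thm:main}
Let
$\omega \in \big( \frac{\inf L}{\inf L + \sup L}, \frac{\sup L}{\inf L + \sup L} \big)$
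and
$\rho \in \big( \frac{2}{\sup L} \max\{\omega, 1-\omega\},
                \frac{2}{\inf L} \min\{\omega, 1-\omega\} \big)$.
There are unique positive numbers $\alpha, \beta$ with
\begin{equation}
\label{eq:alphabeta}
  \sum_{\ell \in L} \Big( \ell - \frac{2(1-\omega)}{\rho} \Big) \alpha^\ell = 0 ,
  \quad
  \sum_{\ell \in L} \Big( \ell - \frac{2\omega}{\rho} \Big) \beta^\ell = 0 .
\end{equation}
As $n \to \infty$ through admissible triples with $w = \omega n + \OO(1)$ and
$r = \rho n + \OO(1)$,
\begin{equation}
\label{eq:main}
  \log S_L(n,w,r) = n \sigma_L(\omega,\rho) - \log n + \OO(1) ,
\end{equation}
where
\begin{equation}
\label{eq:sigma}
\begin{aligned}
  \sigma_L(\omega,\rho)
   = &- (1-\omega) \log\alpha - \omega \log\beta  \\
     &+ \frac{\rho}{2} \log\big( v(\alpha) v(\beta) \big) .
\end{aligned}
\end{equation}
\end{theorem}
\begin{IEEEproof}
Fix $\nu \in (\inf L, \sup L)$.
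For $x > 0$, the series $\sum_{\ell \in L} (\ell-\nu) x^{\ell-\nu}$ converges
exactly when $x < R$, where $R = \infty$ for finite $L$ and $R = 1$ otherwise.
Each of its non-zero terms is strictly increasing, and its sum goes
continuously from $-\infty$ to $+\infty$ on $(0,R)$.
So there is a unique $\theta > 0$ with
\begin{equation}
\label{eq:theta}
  \sum_{\ell \in L} (\ell - \nu)\, \theta^\ell = 0 .
\end{equation}

Let $\mathsf{L}$ take the value $\ell \in L$ with probability
$\theta^\ell / v(\theta)$.
Its mean is $\nu$ by \eqref{eq:theta}, and its variance is finite because
$\theta < R$.
Under independent sampling, every tuple in $L^m$ with sum $k$ has probability
$\theta^k / v(\theta)^m$, so
\begin{equation}
\label{eq:tilt}
  C_L(k,m) = \theta^{-k} v(\theta)^m\,
             \PP(\mathsf{L}_1 + \cdots + \mathsf{L}_m = k) .
\end{equation}
Lemma~\ref{lem:local} applies to $X = (\mathsf{L}-a)/D$.
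The probability in \eqref{eq:tilt} is $p_m\big( \frac{k-am}{D} \big)$, and
$\frac{k-am}{D} - m\mu = \frac{k - m\nu}{D}$.
Hence, as $m \to \infty$ with $k = m\nu + \OO(1)$ and $k \equiv am \pmod{D}$,
\begin{equation}
\label{eq:comp}
  C_L(k,m) \asymp \frac{\theta^{-k} v(\theta)^m}{\sqrt{m}} .
\end{equation}

The assumption on $\rho$ says that $\nu_0 = 2(1-\omega)/\rho$ and
$\nu_1 = 2\omega/\rho$ lie in $(\inf L, \sup L)$.
The corresponding roots of \eqref{eq:theta} are $\alpha$ and $\beta$.
In \eqref{eq:split}, both $m_0$ and $m_1$ are $\rho n/2 + \OO(1)$, so
$n - w = m_0 \nu_0 + \OO(1)$ and $w = m_1 \nu_1 + \OO(1)$.
By \eqref{eq:comp}, a term that satisfies \eqref{eq:cong} is
\begin{equation*}
  \asymp\;
  \frac{\alpha^{-(1-\omega)n}\, v(\alpha)^{\rho n/2}}{\sqrt{n}} \cdot
  \frac{\beta^{-\omega n}\, v(\beta)^{\rho n/2}}{\sqrt{n}}
  \;=\; \frac{2^{n \sigma_L(\omega,\rho)}}{n} .
\end{equation*}
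At least one of the two terms satisfies \eqref{eq:cong}, and a term that does
not is zero.
This proves \eqref{eq:main}.
\end{IEEEproof}

\begin{remark}
In \cite{kv} the theorem is written for $S_L(n, \omega n, \rho n)$, with
rounding understood and with no admissibility condition.
For $D = 1$, Theorem~\ref{thm:main} gives that statement under any rounding.
For $D > 1$ the rounding matters, even if $\gcd L = 1$.
For instance, let $L = \{1,3\}$, $\omega = \rho = 1/2$ and
$n \equiv 2 \pmod{4}$.
An odd number of odd runlengths cannot add up to $n$, so
$S_L(n, n/2, n/2) = 0$.

Admissibility costs no generality, since it excludes only triples for which the
count is zero.
It can also be achieved for every large $n$ divisible by $\gcd L = \gcd(a,D)$:
choose $r$ within $D$ of $\rho n$ with $ar \equiv n$, and then $w$ within $D$
of $\omega n$ with $w \equiv a \lfloor r/2 \rfloor \pmod{D}$.
\myqed
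\end{remark}

\begin{example}[Unconstrained case]
If $L = \N$, then $\mathsf{L}$ is geometric, $\theta = 1 - 1/\nu$ and
$v(\theta) = \nu - 1$.
With $H$ denoting the binary entropy function, \eqref{eq:comp} becomes the
familiar estimate $\binom{k-1}{m-1} \asymp 2^{k H(1/\nu)} / \sqrt{m}$, and
$\sigma_{\N}(\omega,\rho) = (1-\omega) H\big( \frac{\rho}{2(1-\omega)} \big)
 + \omega H\big( \frac{\rho}{2\omega} \big)$.
\myqed
\end{example}

\section{Applications}
\label{sec:applications}

The companion results \cite[Theorems~2--4]{kv} were also derived by analytic
combinatorics.
Here we obtain their formulas from Lemma~\ref{lem:local}, under the arithmetic
conditions stated in each case.
A star in place of $w$ or $r$ indicates summation over that parameter.

\subsection{Run Only and Weight Only Constraints}

Fix $\rho \in \big( \frac{1}{\sup L}, \frac{1}{\inf L} \big)$, and let $\theta$
solve \eqref{eq:theta} with $\nu = 1/\rho$.
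Since $S_L(n,\star,r) = 2 C_L(n,r)$, the estimate \eqref{eq:comp} gives
\begin{equation}
  S_L(n,\star,r) \asymp \frac{\theta^{-n}\, v(\theta)^{\rho n}}{\sqrt{n}}
\end{equation}
for $r = \rho n + \OO(1)$ with $ar \equiv n \pmod{D}$.
This is the formula of \cite[Theorem~4]{kv}.
The formula of \cite[Theorem~3]{kv} requires a summation over $r$.

\begin{proposition}
Let $\omega$ be as in Theorem~\ref{thm:main}, and write
$\nu(x) = x v'(x)/v(x)$.
There is a unique pair $\alpha, \beta \in (0,R)$ with
\begin{equation}
\label{eq:weightsys}
  v(\alpha) v(\beta) = 1 , \qquad
  \frac{\nu(\beta)}{\nu(\alpha) + \nu(\beta)} = \omega .
\end{equation}
If $w = \omega n + \OO(1)$ and $(n,w,r)$ is admissible for some $r$, then, as
$n \to \infty$,
\begin{equation}
  S_L(n,w,\star) \asymp
  \frac{\alpha^{-(1-\omega)n} \beta^{-\omega n}}{\sqrt{n}} .
\end{equation}
\end{proposition}
\begin{IEEEproof}
By the unique solvability of \eqref{eq:theta}, $\nu(\cdot)$ is a continuous
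bijection from $(0,R)$ onto $(\inf L, \sup L)$.
It is increasing because it tends to $\inf L$ at $0$.
Along the curve $v(\alpha) v(\beta) = 1$, $\beta$ decreases from $R$ to $0$ as
$\alpha$ increases from $0$ to $R$.
The ratio in \eqref{eq:weightsys} therefore takes each permitted value of
$\omega$ exactly once.

Let $U_m$ and $V_m$ be sums of $m$ independent copies of $\mathsf{L}$ with
$\theta = \alpha$ and $\theta = \beta$, respectively.
By \eqref{eq:split}, \eqref{eq:tilt} and \eqref{eq:weightsys},
$\alpha^{n-w} \beta^w S_L(n,w,\star)$ is within constant factors of
\begin{equation}
\label{eq:renewal}
  \sum_{|m_0 - m_1| \leqslant 1} \PP(U_{m_0} = n-w)\, \PP(V_{m_1} = w) .
\end{equation}
Put $m^* = n/(\nu(\alpha) + \nu(\beta))$, so that
$n - w = m^* \nu(\alpha) + \OO(1)$ and $w = m^* \nu(\beta) + \OO(1)$.
Adding a multiple of $(D,D)$ to $(m_0,m_1)$ preserves \eqref{eq:cong}.
For a small fixed $\eta > 0$ there are thus $\asymp \sqrt{n}$ pairs in
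\eqref{eq:renewal} that satisfy \eqref{eq:cong} and
$|m_0 - m^*| \leqslant \eta \sqrt{n}$.
Each contributes $\asymp 1/n$ by Lemma~\ref{lem:local}, which gives the lower
bound.

For the upper bound, note that the events $\{U_{m_0} = n-w\}$ are disjoint,
since $U_m$ is strictly increasing.
By Lemma~\ref{lem:local}(a) applied to the second factor, the terms with
$m_0 > m^*/2$ add up to $\OO(1/\sqrt{n})$.
The others add up to at most
$3\, \PP(U_{\lfloor m^*/2 \rfloor} \geqslant n-w)$, which is $\OO(1/n)$ by
Chebyshev's inequality.
\end{IEEEproof}

\subsection{Boundary Points}

Suppose that $\nu_1 = 2\omega/\rho$ is the smallest or the largest element of
$L$, while $\nu_0 = 2(1-\omega)/\rho \in (\inf L, \sup L)$.
As in the derivation in \cite{kv}, take an even $r = 2m = \rho n + \OO(1)$ and
$w = m\nu_1$.
Then $C_L(w,m) = 1$.
Provided that $n - w \equiv am \pmod{D}$, \eqref{eq:split} and \eqref{eq:comp}
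give
\begin{equation}
  S_L(n,w,r) \asymp
  \frac{\alpha^{-(1-\omega)n}\, v(\alpha)^{\rho n/2}}{\sqrt{n}} ,
\end{equation}
where $\alpha$ solves \eqref{eq:theta} with $\nu = \nu_0$.
This relation and its counterpart with zeros and ones exchanged are the four
formulas of \cite[Theorem~2]{kv}.

\end{document}
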